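# The Price of Removing Conservatism from Nonlinear Stochastic MPC: Tight Query Bounds under Incremental Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the exponent, how many model evaluations a nearly optimal constrained stochastic controller needs in the worst case. The plant has $m$ inputs, any state dimension, and Lipschitz cost and constraints. It is locally incrementally stabilizable with rate $\rho$, uniformly in the disturbance. Over a finite horizon $T$, the controller must meet hard constraints and one-step chance constraints except with probability $\delta$. Its average cost may exceed by at most $\varepsilon$ that of any causal policy with constraint margin $\varepsilon$. Put $\Lambda=\log^2(1/\varepsilon)/(2\log(1/\rho))$. For fixed regularity and covering constants, disturbances entering Lipschitz continuously from an $r$-dimensional box, $\delta\le1/4$ and $T>\log(1/\varepsilon)/\log(1/\rho)$, the logarithm of the required number of evaluations is
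$$m\Lambda+\min\{\log(1/\delta),\,r\Lambda\}+o(\Lambda)+O(\log T).$$
The upper bound is attained by a predictive controller that knows neither the Lyapunov function nor the stabilizing feedback.

**Keywords:** Predictive control, Stochastic control, Constrained control, Query complexity

## 1 Introduction

Stochastic model predictive control (SMPC) usually keeps its online problem small by accepting conservatism. Schlüter and Allgöwer (2019) give a clear instance for incrementally stabilizable nonlinear systems with state- and input-dependent disturbances. Their scheme costs about as much as nominal MPC with a few additional states and inputs. In their example, a constraint required with probability 80% holds 95% of the time, and they note that conservatism can be traded against computation.

We ask what the other end of this trade-off costs. How much harder than nominal MPC is it to compete with all causal policies?

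We answer this question for finite horizons, in terms of worst-case black-box model evaluations. We assume Lipschitz data and incremental stabilizability that is uniform in the disturbance. Up to lower-order factors and a polynomial in the horizon, the answer has three parts.

- The nominal problem needs $e^{m\Lambda}$ evaluations.
- Meeting all constraints with probability $1-\delta$ multiplies this number by $1/\delta$. This upper bound needs no further assumption on the dimension or law of the i.i.d. disturbances.
- For Lipschitz disturbances from an $r$-dimensional box, the factor saturates at $e^{r\Lambda}$. Sure constraint satisfaction therefore costs as much as $r$ additional inputs.

The plant may be open-loop unstable, so it need not forget its past. We show that stabilizability nevertheless makes the *set* of admissible states depend only on recent disturbances, up to a small error. Predictions can then be merged, and a constraint tightening absorbs the merging error in closed loop.

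### Related work

Mesbah (2016) identifies efficient nonlinear SMPC under general uncertainty as an open need. Schlüter and Allgöwer (2019) build on the robust scheme of Köhler et al. (2019), and Köhler and Zeilinger (2024) treat unbounded noise. These schemes are not shown to approach the causal optimum. Shin et al. (2022) prove near-optimality for linear-quadratic problems using full scenario trees. Wang and Gros (2021) study recursive feasibility under mission-wide probabilistic constraints.

Dynamic programming on grids is exponential in the state dimension (Chow and Tsitsiklis, 1989), and sparse sampling is exponential in the horizon (Kearns et al., 2002). Multilevel Monte Carlo (Giles, 2008) gives bounds polynomial in the accuracy for finite input sets at a fixed discount factor (Beck et al., 2023), and for a fixed number of stages (Syed and Wang, 2023; Şen et al., 2026). We know of no earlier matching bounds for the constrained problem considered here.

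We borrow four ideas:

- Representing states by recent inputs comes from symbolic models of incrementally *stable* systems (Le Corronc et al., 2013; Zamani et al., 2015).
- Building a candidate solution from a feedback that is never implemented follows Köhler et al. (2019).
- Our estimator adapts the nested multilevel methods above to rare events and long horizons.
- The lower bound uses the hard game trees of Saks and Wigderson (1986); see Santha (1995) for bounded error. We prove the estimate that we need.

### Notation

We write $\|\cdot\|$ for a given norm on $\mathbb R^n$ and $|\cdot|$ for the maximum norm. Logarithms are natural, and all maps are measurable. Throughout,
$$\lambda=\log(1/\varepsilon),\qquad \Lambda=\frac{\lambda^2}{2\log(1/\rho)}.$$
For a unit cube $\mathbb U$ and $a>0$, split each side into $\lceil1/a\rceil$ equal parts, and let $\mathbb U[a]$ be the set of centres of the resulting cubes. Rounding to $\mathbb U[a]$ moves a point by at most $a$.

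## 2 Preliminaries

### 2.1 Problem setup

Consider
$$x(t+1)=f(x(t),u(t),d(t)),\qquad t=0,\dots,T-1, \tag{1}$$
with measured state $x\in\mathbb R^n$, given $x(0)$, and input $u\in\mathbb U=[0,1]^m$, $m\ge1$. The disturbances are unmeasured and i.i.d. with law $\mu$ on a space $\mathbb D$. The constraints are
$$g(x(t),u(t))\le0,\qquad t=0,\dots,T-1, \tag{2}$$
and we put $\mathcal Z=\{(x,u):g(x,u)\le0\}$. The box $\mathbb U$ is only the domain of the model. Actuator limits are part of $g$.

Form (2) includes one-step chance constraints on the state. Given the past and $u(t)$, the requirement $\mathbb P_t[h_j(x(t+1))\le0]\ge p_j$ is equivalent to $q_j(x(t),u(t))\le0$, where
$$q_j(x,u)=\min\{c:\mu[h_j(f(x,u,d))\le c]\ge p_j\}.$$
This quantile inherits any Lipschitz constant that $h_j\circ f$ has in $(x,u)$ uniformly in $d$. One takes for $g$ the maximum of the $q_j$ and the hard constraint functions. We assume that $g$ can be evaluated. Chance constraints involving the next input are not covered.

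The cost is
$$J=\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}\ell(x(t),u(t))\Big],\qquad 0\le\ell\le1.$$
We compare against causal policies, which may randomize and may observe past disturbances. Such a policy has *margin* $\varepsilon$ if $g(x(t),u(t))\le-\varepsilon$ at all times, for every disturbance sequence.

### 2.2 Local incremental stabilizability

Fix $\rho\in(0,1)$, $L\ge1$, $s_{\rm loc}>0$ and an integer $N_a\ge1$.

**Assumption 1.** There are a metric $V$ on $\mathbb R^n$ with $\|x-z\|\le V(x,z)\le L\|x-z\|$ and a feedback $\kappa:\mathbb R^n\times\mathcal Z\to\mathbb U$ such that
$$|\kappa(x,z,v)-v|\le LV(x,z),$$
$$V\big(f(x,\kappa(x,z,v),d),f(z,v,d)\big)\le\rho V(x,z)$$
whenever $(z,v)\in\mathcal Z$, $V(x,z)\le s_{\rm loc}$ and $d\in\mathbb D$.

Here $V$ corresponds to the square root of the incremental Lyapunov function of Schlüter and Allgöwer (2019). We ask for more than they do: $V$ is a metric, and it contracts under every common disturbance. If $V$ comes from a norm, it suffices that the nominal rate and the Lipschitz constant of the closed-loop model mismatch sum to less than one. The values reported for their example are $0.82$ and $0.15$.

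**Assumption 2.** The map $f$ is $L$-Lipschitz in $u$. The functions $\ell$ and $g$ are $L$-Lipschitz with respect to $\|x-z\|+|u-v|$. A set $\mathcal A$ of at most $N_a$ *anchors* is given such that every state occurring in $\mathcal Z$ is within $s_{\rm loc}/(2L)$ of an anchor.

A finite anchor set exists whenever $\mathcal Z$ is bounded. The next assumption is used only where stated.

**Assumption 3.** $\mathbb D=[0,1]^r$, and $f$ is $L$-Lipschitz in $d$.

The case $r=0$ is the nominal problem. Constants, including those in $O(\cdot)$ and in "sufficiently small $\varepsilon$", depend only on $m,\rho,L,s_{\rm loc},N_a$, and on $r$ where Assumption 3 is used.

### 2.3 Query complexity

A *query* is one evaluation of $f$, $\ell$ or $g$, or one independent sample from $\mu$. A controller knows the constants above, the norm, $\mathcal A$, $T$, $\varepsilon$ and $\delta$. It may make queries and randomize. It does not know $V$ or $\kappa$.

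We call it an *$(\varepsilon,\delta)$-controller* if the following holds for every instance and every causal policy $\pi$ with margin $\varepsilon$ for that instance:
$$\mathbb P[\text{(2) holds at all times}]\ge1-\delta,\qquad J\le J(\pi)+\varepsilon .$$
Let $\mathsf N^*(\varepsilon,\delta,T)$ be the least worst-case total number of queries of such a controller. The worst case is over all instances satisfying Assumptions 1–3, in all state dimensions.

**Theorem 1.** There is a constant $C$ such that, for all sufficiently small $\varepsilon$, all $\delta\in[0,1/4]$ and all $T>\lambda/\log(1/\rho)$,
$$-C\lambda\ \le\ \log\mathsf N^*(\varepsilon,\delta,T)-m\Lambda-\min\{\log(1/\delta),r\Lambda\}\ \le\ C\lambda\log\lambda+7\log T .$$

Section 3 proves the upper bound and Section 4 the lower bound.

## 3 Stochastic Model Predictive Control Framework

The scheme has a *sampled* variant for $\delta>0$ and a *robust* variant, which uses Assumption 3. Section 3.1 defines both. Section 3.2 constructs candidate solutions, Section 3.3 solves the sampled problem, and Section 3.4 analyses the closed loop.

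### 3.1 Proposed MPC scheme

Let $H$ be the least positive integer with $20L^3(2H+1)s_{\rm loc}\rho^H\le\varepsilon/2$. Let $G$ be the least integer with $\rho^G\le1/(32LH)$. Put
$$\eta=s_{\rm loc}\rho^H,\qquad \sigma=20L^3\eta,\qquad \zeta=\frac{(1-\rho)\eta}{8L^2H}.$$
Then $H=\lambda/\log(1/\rho)+O(\log\lambda)$ and $G=O(\log\lambda)$. Take $\varepsilon\le1$ so small that $G\le H$. It follows that
$$32L\eta\le s_{\rm loc},\qquad(2H+1)\sigma\le\varepsilon/2. \tag{3}$$
At prediction step $k$ we use a growing backoff and a shrinking jump allowance,
$$s_k=\sigma\min\{k,2H\},\qquad \eta_k=2\eta-\frac{\eta}{2H}\min\{k,2H\}.$$

**Scenario law and penalty.** The sampled variant predicts with the law $\nu=\mu$ and uses the penalty $M=1+2/\delta$.

The robust variant uses $M=\infty$ and a law $\nu$ on $\mathbb D[\zeta]$, computed once. Draw $\lceil16T^2/\varepsilon^2\rceil\cdot\#\mathbb D[\zeta]$ samples, round them to the grid, add one count to every grid point, and normalize. Let $\Delta$ be the total variation distance between $\nu$ and the law of a rounded disturbance.

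For $N$ samples on $K$ points, the empirical law has expected total variation error at most $\frac12\sqrt{K/N}$. The added counts contribute at most $K/N$. Hence
$$\mathbb E\Delta\le\varepsilon/(4T). \tag{4}$$

**Clouds.** Suppose that $x$ is measured at time $t$. For $\tau>t$, the *cloud* $\mathcal C_{\tau|t}$ consists of the endpoints at time $\tau$ of all trajectories of (1) of the following form.

- They start from $x$ at time $t$ if $\tau-t<H$. Otherwise they start from an anchor at time $\tau-H$.
- The input at time $\tau-1-j$ lies in $\mathbb U[\zeta\rho^{-j}]$.
- In the sampled variant, the disturbances are those of the predicted scenario. In the robust variant, the disturbance at time $\tau-1-j$ ranges over $\mathbb D[\zeta\rho^{-j}]$.

These trajectories need not satisfy the constraints.

**Online problem.** The *jump times* are the multiples of $G$ strictly between $t$ and $T$. A *plan* is a causal rule for the following prediction, in which the $d_\tau$ are i.i.d. with law $\nu$:
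$$\begin{aligned}
&y_t=x,\qquad y^-_{\tau+1}=f(y_\tau,u_\tau,d_\tau),\\
&u_\tau\in\mathbb U[\zeta],\qquad g(y_\tau,u_\tau)+s_{\tau-t}\le0,\\
&y_\tau\in\mathcal C_{\tau|t},\quad\|y_\tau-y_\tau^-\|\le\eta_{\tau-t}\quad\text{at jump times},\\
&y_\tau=y_\tau^-\quad\text{at all other times }\tau>t.
\end{aligned}\tag{5}$$
Instead of choosing an input or a jump, a plan may *stop*. It pays $\ell(y_\tau,u_\tau)/T$ for each input. At the end it pays $1$ if it reaches time $T$, and $M$ if it stops.

Let $W_t(x)\in[1,M]$ be the least expected payment, with $W_T=1$. All choices are from finite sets, so backward induction gives an optimal plan, and randomization does not improve it. For an admissible first input, write
$$Q_t(x,u)=\frac{\ell(x,u)}T+\int Z_t(x,u,d)\,\nu(\mathrm dd),$$
where $Z_t(x,u,d)$ is the optimal remaining payment once $d_t=d$ is revealed. Put $Q_t(x,\text{stop})=M$.

At each time, the controller applies an action that minimizes $Q_t(x(t),\cdot)$. The robust variant minimizes exactly, and the sampled variant uses Proposition 2 below. After a stop, the remaining inputs are arbitrary. Jumps occur only in the prediction.

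**Size.** Let $m'=m$ in the sampled variant and $m'=m+r$ in the robust one. Since $\rho^j/\zeta=O(H)\rho^{-(H-j)}$, a cloud has at most
$$N_a\prod_{j=0}^{H-1}\lceil\rho^j/\zeta\rceil^{m'}=e^{m'\Lambda+O(\lambda\log\lambda)}$$
points. The steps until the next jump multiply this number by at most $\lceil1/\zeta\rceil^{m'G}=e^{O(\lambda\log\lambda)}$. Thus
$$B=e^{m'\Lambda+O(\lambda\log\lambda)} \tag{6}$$
bounds the number of states, inputs and successors at one prediction time. It also bounds the queries needed to generate and evaluate them. This count is per scenario in the sampled variant, and for all scenarios together in the robust one.

### 3.2 Constraint tightening and candidate solutions

A *chain* is a sequence with $(z_\tau,v_\tau)\in\mathcal Z$, $z^-_{\tau+1}=f(z_\tau,v_\tau,d_\tau)$ and $\|z_\tau-z^-_\tau\|\le2\eta$, in which $z_\tau=z_\tau^-$ unless $G$ divides $\tau$.

Let $(z,v)\in\mathcal Z$, $V(y,z)\le s_{\rm loc}$ and $|u-\kappa(y,z,v)|\le a$. Suppose that $d'=d$, or that Assumption 3 holds and $|d'-d|\le a$. The triangle inequality gives
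$$V(f(y,u,d'),f(z,v,d))\le\rho V(y,z)+2L^2a. \tag{7}$$

**Lemma 1.** Let a chain start from $z_t=x$ and be defined up to $z_\tau^-$, where $\tau$ is a jump time. Then $\mathcal C_{\tau|t}$ contains a point within $\eta$ of $z^-_\tau$. In the sampled variant, the cloud is formed with the disturbances of the chain.

*Proof.* If $\tau-t<H$, start a trajectory from $x$. Otherwise start it from an anchor nearest to $z_{\tau-H}$, at $V$-distance at most $s_{\rm loc}/2$. Track the chain with $\kappa$, rounding to the grids that define the cloud. By (7), the $V$-distance at time $\tau-i$, where $0\le i\le H$, has three contributions.

- The initial offset contributes at most $s_{\rm loc}/2$. At time $\tau$ it contributes at most $\eta/2$.
- Rounding contributes at most $2L^2H\zeta\rho^{-i}\le\rho^{-i}\eta/4\le s_{\rm loc}/4$.
- The jumps of the chain contribute at most $2L\eta/(1-\rho^G)\le4L\eta\le s_{\rm loc}/4$. Just before the jump at $\tau$, they contribute at most $4L\eta\rho^G\le\eta/8$.

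By induction the distance stays at most $s_{\rm loc}$, so (7) applies at every step. The endpoint belongs to the cloud and is within $\eta$ of $z_\tau^-$. ∎

The *follower* of a chain starts from $y_t=x$ and applies $\kappa(y_\tau,z_\tau,v_\tau)$, rounded to $\mathbb U[\zeta]$. At jump times it moves to a nearest cloud point. It is driven by the disturbances of the chain, rounded to $\mathbb D[\zeta]$ in the robust variant.

**Lemma 2.** Suppose that a chain has $\|z_t^--x\|\le L\zeta$ and $g(z_\tau,v_\tau)\le-\sigma$ for $t\le\tau<\tau_1$. At these times, $g$ and $\ell$ differ by at most $\sigma$ between the chain and its follower. At each jump time $\tau\le\tau_1$, the follower jumps by at most $\eta$, and
$$\|y_\tau^--z_\tau^-\|\le\eta/(2H). \tag{8}$$

*Proof.* Suppose that the claims hold before time $\tau$. Then the follower has stayed in $\mathcal Z$ and is itself a chain. Lemma 1 bounds its next jump by $\eta$.

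By (7), rounding and the initial offset contribute at most $2L^2\zeta/(1-\rho)=\eta/(4H)$ to the $V$-distance. The jumps of the two sequences add at most $4L\eta$ at each multiple of $G$. They therefore contribute at most $8L\eta$ in total, and at most $8L\eta\rho^G\le\eta/(4H)$ just before a jump time.

This proves (8), and also $V(y_\tau,z_\tau)\le9L\eta\le s_{\rm loc}$. Hence $g$ and $\ell$ differ by at most $L(9L\eta+9L^2\eta+\zeta)\le\sigma$. ∎

The next result shows that a new plan can rejoin the previous one exactly. This is why the grids and backoffs do not depend on $T$.

**Proposition 1.** Let $u$ be an admissible first input at $(t,x)$. Let $d\in\mathbb D$, with $d\in\mathbb D[\zeta]$ in the robust variant. If $\|x^+-f(x,u,d)\|\le L\zeta$, then
$$W_{t+1}(x^+)\le Z_t(x,u,d)+2H\sigma/T .$$

*Proof.* Let $(z,v)$ be the optimal continuation that defines $Z_t(x,u,d)$. Until it stops, it is a chain with $g(z_\tau,v_\tau)\le-s_{\tau-t}\le-\sigma$ for $\tau\ge t+1$. Let $\tau_*$ be the first multiple of $G$ with $\tau_*\ge t+1+H$. Then $\tau_*-t\le2H$.

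The candidate starts from $x^+$ and stops whenever $(z,v)$ does. Before $\tau_*$ it is the follower of $(z,v)$. By Lemma 2 its jumps are admissible, and
$$g(y_\tau,u_\tau)\le-s_{\tau-t}+\sigma=-s_{\tau-t-1}.$$

Suppose that $\tau_*<T$. From $\tau_*$ on, the clouds of both problems start from the anchors, and so they coincide. By (8),
$$\|y^-_{\tau_*}-z_{\tau_*}\|\le\frac{\eta}{2H}+\eta_{\tau_*-t}=\eta_{\tau_*-t-1}.$$
The candidate may therefore jump to $z_{\tau_*}$. It copies $(z,v)$ afterwards, which is admissible because $s_k$ is nondecreasing and $\eta_k$ is nonincreasing.

The two payments differ in at most $2H$ stages, by at most $\sigma/T$ in each. ∎

### 3.3 Efficient evaluation of rare failures

Resolving an event of probability $\delta$ separately at each of $H$ nested stages would take about $\delta^{-H}$ scenarios. The following procedure pays the factor $1/\delta$ essentially once.

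**Proposition 2.** Consider the sampled variant, and let $\gamma=\varepsilon/(16T)$. For every $(t,x)$, a randomized procedure returns an admissible action $a$ with
$$\mathbb E\,Q_t(x,a)\le(1+\gamma)W_t(x).$$
It uses at most $T^6\delta^{-1-1/H}e^{m\Lambda+O(\lambda\log\lambda)}$ queries.

*Proof.*

**i. Accuracy scale.** For a scenario prefix $\omega=(d_t,\dots,d_{\tau-1})$, let $w_\tau(\omega)$ be the vector of optimal remaining payments from the possible states $y_\tau$. Backward induction has the form
$$w_\tau(\omega)=\Phi_\omega\Big(\int\Psi_{\omega,d}\big(w_{\tau+1}(\omega,d)\big)\,\mu(\mathrm dd)\Big). \tag{9}$$
For each state–input pair, $\Psi$ takes the minimum of $M$ and the entries of the admissible successors. For each state, $\Phi$ adds $\ell/T$ and takes the minimum of $M$ and the results over admissible inputs. Both maps keep entries in $[1,M]$.

Call $\hat w\ge0$ *$k$-accurate* for $w$ if, entrywise,
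$$|\hat w-w|\le\sqrt{2^{-k}Mw}.$$
Zero is $0$-accurate for every $w\in[0,M]$. For $c\ge0$, the functions $w+\sqrt{cw}$ and $\max\{0,w-\sqrt{cw}\}$ are nondecreasing in $w$. Hence minima preserve $k$-accuracy. So does adding a nonnegative constant, and therefore so do $\Phi$ and $\Psi$.

**ii. Estimator.** A node of *level* $k\ge1$ at $\omega$ forms $R$ independent copies of
$$Y=\sum_{l=1}^{k+2}\frac1{N_{k,l}}\sum_{i=1}^{N_{k,l}}\big(X^l(d^{l,i})-X^{l-1}(d^{l,i})\big),\qquad N_{k,l}=24(k+2)2^{k+2-l}.$$
The $d^{l,i}$ are fresh samples, and $X^0=0$. For $l\ge1$, each occurrence of $X^l(d)$ is $\Psi_{\omega,d}$ applied to the output of a new child of level $l$ at $(\omega,d)$. The node takes the entrywise median of the copies, clips it to $[1,M]$ and applies $\Phi_\omega$. The odd integer $R$ is chosen in part v.

Split $[t,T]$ into blocks. Each block ends at the first multiple of $G$ that is at least $H$ steps after its start, and the last block is cut at $T$. No block is longer than $2H$. Let $k_*$ be the least integer with
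$$\theta:=\sqrt{2^{-k_*}M}\le\gamma/(16T).$$

For every block, draw one sample tree with root level $k$ for each $k=1,\dots,k_*$, all independently. Its leaves lie at the end of the block. A leaf at time $T$ outputs ones. Any other leaf, of level $l$, outputs the value of the next block's tree of level $\min\{l+3,k_*\}$, evaluated with the scenario of the leaf as its past.

At a block boundary before $T$, the possible states form a cloud that depends only on the last $H$ disturbances. Later clouds depend on no earlier ones. Those $H$ disturbances lie on the path of the leaf within its own block. Each leaf output is therefore computed once and stored, however often its tree is evaluated.

Finally, evaluate the first block's tree of level $k_*$. Adding $\ell/T$ to the clipped medians at its root gives estimates of $Q_t(x,u)$. Return the admissible action with the least estimate, using the value $M$ for stopping.

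**iii. Error of one node.** For the analysis only, we define *ideal* estimators, going backwards over the blocks. Let $F$ be the ideal output of the next block's tree of level $k_*$, as a function of the past. In the last block let $F=1$. The *targets* of the current block are obtained by running (9) exactly from $F$.

An ideal node of level $k$ uses ideal children. In addition, it clips its median to the values that are $k$-accurate for the integral in (9). Its output is then surely $k$-accurate for its target.

We check that an ideal leaf of level $l$ is $l$-accurate for $F$. At time $T$, or if $l+3\ge k_*$, it equals $F$. Otherwise the leaf and $F$ are both $(l+3)$-accurate for the root target $w$ of the next block. Since $w\ge1$, we have $|F-w|\le\theta w$, and thus $w\le2F$. The leaf therefore differs from $F$ by at most
$$2\sqrt{2^{-l-3}M\cdot2F}=\sqrt{2^{-l}MF}.$$

Now fix one entry of an ideal node of level $k$, and condition on $\omega$ and on all later blocks. Let $X(d)$ be the target integrand and $S=\mathbb EX$. The sum $Y$ telescopes in expectation, so Jensen's inequality gives
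$$|\mathbb EY-S|=|\mathbb E(X^{k+2}-X)|\le\sqrt{2^{-k-2}MS}.$$
Moreover, $(X^l-X^{l-1})^2\le6\cdot2^{-l}MX$, and the summands are independent. Hence
$$\operatorname{Var}Y\le\sum_{l=1}^{k+2}\frac{6\cdot2^{-l}MS}{N_{k,l}}=\frac14\,2^{-k-2}MS .$$
By Chebyshev's inequality, $|Y-S|\le\sqrt{2^{-k}MS}$ with probability at least $3/4$. By Hoeffding's inequality, the additional clipping changes the median with probability at most $e^{-R/8}$.

**iv. Number of nodes.** Give a node of level $l$ the weight $2^l$. Levels never exceed $k_*+4H$. The children of a node of level $k$ have total weight at most $A2^k$, where $A=144R(k_*+4H)^2$.

A tree of level $k$ thus has at most $2A^{2H}2^k$ nodes. The leaves of all trees of one block have total weight at most $2A^{2H}2^{k_*}$. A leaf of level $l$ causes at most $16A^{2H}2^l$ node evaluations in the next block. There are at most $T$ blocks, so the procedure evaluates at most
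$$N_{\rm ev}=32TA^{4H}2^{k_*}$$
nodes. Each evaluation needs $O(B)$ queries.

**v. Conclusion.** Put $\Xi=H^2+\log(T/\delta)$. Then $k_*$, $\log B$ and $H\log\Xi$ are all $O(\Xi)$. A sufficiently large $R=O(\Xi)$ therefore gives
$$N_{\rm ev}Be^{-R/8}\le\gamma/(4M).$$
By a union bound, the actual and ideal computations agree except with probability $\gamma/(4M)$.

Each block changes the ideal values by a factor in $[1-\theta,1+\theta]$. Recursion (9) preserves such multiplicative bounds, because it is monotone and its constants are nonnegative. When the two computations agree, we thus have
$$Q_t(x,a)\le\Big(\frac{1+\theta}{1-\theta}\Big)^TW_t(x)\le(1+\gamma/2)W_t(x).$$
In every case $Q_t(x,a)\le2M$. Since $W_t\ge1$, the bound on $\mathbb EQ_t(x,a)$ follows.

For the query count, note that $2^{k_*}=O(T^4/(\delta\varepsilon^2))$ and $A=O(\Xi^3)$. Applying $y\le e^y$ to $y=\Xi/(12H^2)$ gives $\Xi^{12H}\le(12H^2)^{12H}e^{\Xi/H}$. Hence
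$$A^{4H}\le e^{O(\lambda\log\lambda)}(T/\delta)^{1/H}.$$
Together with (6), this bounds $N_{\rm ev}\cdot O(B)$ as claimed. ∎

### 3.4 Theoretical analysis

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon$ be sufficiently small.

(a) Let $0<\delta<1$. Suppose that a causal policy $\pi$ keeps $g\le-\varepsilon$ at all times with probability at least $1-\varepsilon\delta/8$. Then the sampled variant satisfies (2) at all times with probability at least $1-\delta$, and $J\le J(\pi)+\varepsilon$. On every instance, it makes at most
$$T^7\delta^{-1-1/H}e^{m\Lambda+O(\lambda\log\lambda)}$$
queries.

(b) Let Assumption 3 hold as well, and let $\pi$ have margin $\varepsilon$. Then the robust variant never stops, satisfies (2) for every disturbance sequence, and has $J\le J(\pi)+\varepsilon$. On every instance, it makes at most
$$T^2e^{(m+r)\Lambda+O(\lambda\log\lambda)}$$
queries.

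*Proof.*

**i. Initial candidate.** Simulate $\pi$ from $x(0)$. Take its follower as a plan, and stop when $\pi$ first misses the margin. Until then, Lemma 2 and (3) give $g\le-\varepsilon+\sigma\le-s_{2H}$ along the plan, so the plan is admissible. In case (a), we have $(M-1)\varepsilon\delta/8=\varepsilon/4$, and hence
$$W_0(x(0))\le1+J(\pi)+\sigma+\varepsilon/4. \tag{10}$$

In case (b), the plan receives grid disturbances. For each of them it draws a disturbance from $\mu$ conditioned on the corresponding cube, using the centre if the cube is null. It passes this disturbance to $\pi$. The resulting law is within $\Delta$ of $\mu$ in total variation, and the plan never stops. Thus
$$W_0(x(0))\le1+J(\pi)+T\Delta+\sigma<\infty. \tag{11}$$

**ii. Sampled closed loop.** Let $\Gamma_t$ be the sum of the payments $\ell/T$ made before time $t$ and before any stop, plus a remaining value. That value is $M$ if the controller stopped before time $t$, and $W_t(x(t))$ otherwise. Propositions 1 and 2 give
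$$\mathbb E\Gamma_{t+1}\le(1+\gamma)\mathbb E\Gamma_t+2H\sigma/T.$$
Using (3), (10) and $(1+\gamma)^T\le1+\varepsilon/15$, we obtain
$$\mathbb E\Gamma_T\le(1+\varepsilon/15)\big(1+J(\pi)+3\varepsilon/4\big)\le1+J(\pi)+\varepsilon.$$
Equivalently,
$$\mathbb E[\text{cost before stopping}]+\frac2\delta\,\mathbb P[\text{stop}]\le J(\pi)+\varepsilon\le2 .$$
Hence $\mathbb P[\text{stop}]\le\delta$. Every input applied before a stop satisfies (2), by (5). The cost after a stop is at most $1\le2/\delta$, so $J\le J(\pi)+\varepsilon$.

**iii. Recursive feasibility of the robust variant.** Suppose that $W_t(x(t))<\infty$. Every grid point has positive weight, so the optimal input has $Z_t<\infty$ at every grid point. Apply Proposition 1 with the rounded true disturbance. This gives $W_{t+1}(x(t+1))<\infty$. By (11) and induction, the controller never stops, and (2) always holds.

**iv. Cost of the robust variant.** Finite values of $Z_t$ lie in $[1,2]$. Replacing $\nu$ by the true law of the rounded disturbance thus changes their mean by at most $\Delta$. Conditionally on $\nu$, Proposition 1 gives
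$$\frac{\ell(x(t),u(t))}T+\mathbb E_tW_{t+1}(x(t+1))\le W_t(x(t))+\Delta+\frac{2H\sigma}T.$$
Summing over $t$ and using (3), (4) and (11),
$$J\le J(\pi)+(2H+1)\sigma+2T\,\mathbb E\Delta\le J(\pi)+\varepsilon.$$

**v. Queries.** The sampled variant calls Proposition 2 at most $T$ times. The robust variant solves at most $T$ dynamic programs with $O(TB)$ queries each. It also draws $T^2e^{O(\lambda)}$ samples for $\nu$. ∎

*Proof of the upper bound in Theorem 1.* If $\log(1/\delta)\le r\Lambda$, use (a) and note that $\delta^{-1/H}=e^{O(\lambda)}$. Otherwise use (b). ∎

### 3.5 Discussion

**Remark 1.** Theorem 2(a) does not use Assumption 3. The disturbances may be unbounded and of any dimension, provided Assumptions 1 and 2 hold. The functions $V$ and $\kappa$ appear only in the proofs, and no prestabilizing feedback is needed.

**Remark 2.** The state dimension enters the query bounds only through the constants. In particular, $N_a$ can be exponential in $n$ when $s_{\rm loc}$ is small relative to $\mathcal Z$. One anchor suffices when the states in $\mathcal Z$ lie in a ball of radius $s_{\rm loc}/(2L)$.

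**Remark 3.** Theorem 1 counts queries. Finding admissible jumps by pairwise comparison takes a number of norm evaluations at most quadratic in the query bound. The lower-order factors are large, and the scheme is not proposed for real-time use. We make no claim about infinite horizons or asymptotic stability.

## 4 Worst-Case Example

The following family proves the lower bound in Theorem 1. Its plant is linear and contracting, with state dimension $O(\lambda)$. The difficulty lies in a nonconvex constraint.

**Theorem 3.** Let $\varepsilon$ be sufficiently small, $0\le\delta\le1/4$ and $T>\lambda/\log(1/\rho)$. Consider any $(\varepsilon,\delta)$-controller for the instances satisfying Assumptions 1–3. In the worst case it makes at least
$$\exp\big(m\Lambda+\min\{\log(1/\delta),r\Lambda\}-O(\lambda)\big)$$
queries before choosing $u(0)$. This holds even for $\ell=0$ and uniform $\mu$.

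*Proof.*

**i. Plant.** Let $b=\min\{1,s_{\rm loc}/(4L)\}$, and let $D$ be the largest integer with $b\rho^D\ge16\varepsilon$. Then $D=\lambda/\log(1/\rho)-O(1)$ and $D<T$. The state carries the maximum norm and has blocks $x^1,\dots,x^{D+1}\in\mathbb R^{1+m+r}$, with
$$x^1(t+1)=b\,(0,u(t),d(t)),\qquad x^{j+1}(t+1)=\rho\,x^j(t).$$
Initially $x^1=b\,(1,0,0)$, and the other blocks vanish.

Assumption 1 holds with $V(x,z)=\|x-z\|$ and $\kappa=v$, and $\|x(t)\|\le b$ at all times. The first entry of $x^{D+1}$ is a clock: it equals $b\rho^D$ at time $D$ and vanishes otherwise. For $0\le i<D$, the state $x(D)$ stores $(u(i),d(i))$ at scale $b\rho^{D-1-i}$.

**ii. Game tree.** For $0\le i<D$, put
$$k_i=\lfloor b\rho^{D-1-i}/(8\varepsilon)\rfloor\ge\max\{2,\rho^{-i-1}\}.$$
Then $\log k_i=O(\lambda)$ and $\sum_i\log k_i\ge\Lambda-O(\lambda)$. Choose a maximal set $I$ of stages such that
$$p_0:=\prod_{i\in I}(2k_i)^{-r}\ge4\delta .$$

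At stage $i$, partition $\mathbb U$ into $k_i^m$ congruent cubes. If $i\in I$, partition $\mathbb D$ into $k_i^r$ congruent cubes, and call the concentric cube of half the side length the *core* of each. If $i\notin I$, the whole of $\mathbb D$ is a single cell and is its own core.

The controller and nature alternately choose cells. This defines a tree of height $2D$ with $N_{\rm lf}$ leaves. Either $I$ contains every stage, or maximality gives $\log(1/p_0)\ge\log(1/\delta)-O(\lambda)$. In both cases,
$$\log N_{\rm lf}\ge m\Lambda+\min\{\log(1/\delta),r\Lambda\}-O(\lambda). \tag{12}$$

Label each leaf *winning* or *losing*. A controller node wins if some child wins. A nature node wins if all its children win.

**iii. Constraint.** Let $\mathcal O$ be the set of states $x(D)$ whose cells form a losing leaf and whose disturbances all lie in cores. Define
$$g(x)=\max\{\varepsilon-\operatorname{dist}(x,\mathcal O),\ -\varepsilon,\ \|x\|-2b\}.$$
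Assumptions 2 and 3 hold, with the origin as the only anchor. This construction has three properties.

First, if the root wins, playing the centres of winning cells has margin $\varepsilon$. At time $D$, its leaf differs from each losing leaf at some stage $i$. Its distance to the corresponding part of $\mathcal O$ is therefore at least $b\rho^{D-1-i}/(4k_i)\ge2\varepsilon$. At all other times the clock provides this distance.

Second, if $u(0)$ lies in a losing cell, nature can reach a losing leaf against all later inputs. The disturbances fall in the cores that it needs with probability $p_0$, and then $g(x(D))>0$. When the root wins, an $(\varepsilon,\delta)$-controller must therefore choose a winning first cell with probability at least $3/4$.

Third, $g(x)$ depends only on the parts of $\mathcal O$ within $2\varepsilon$ of $x$. Scaled cells have side length at least $8\varepsilon$, so at most two are that close in each coordinate. Each query can thus be answered by reading at most $2^{(m+r)D}$ labels.

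**iv. Reading labels.** For each node we define a winning law and a losing law on the labels below it. At a leaf these are point masses. At a controller node, the losing law draws all children independently from their losing laws. The winning law instead draws one uniformly chosen child from its winning law. At a nature node, winning and losing are exchanged.

Consider a node of height $h$ with $N$ leaves. For any randomized procedure that reads a random number $q$ of its labels, and any event $E$ determined by the run, we claim that
$$|P^{\rm win}(E)-P^{\rm lose}(E)|\le\frac{4^h}{N}\min\{\mathbb E^{\rm win}q,\ \mathbb E^{\rm lose}q\}. \tag{13}$$

At a leaf, the two runs agree until the label is read, so (13) holds.

Now let a node have $K$ children, each satisfying (13) with coefficient $a$. Let $P$ be the law under which all children have the same type. Let $P_j$ be the law with child $j$ exchanged, and let $P'$ be the average of the $P_j$. Let $q_j$ count the reads below child $j$. Treating the other children as internal randomness gives
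$$|P_j(E)-P(E)|\le a\,\mathbb E_Pq_j. \tag{14}$$
Averaging over $j$,
$$|P'(E)-P(E)|\le(a/K)\,\mathbb E_Pq. \tag{15}$$

It remains to obtain a bound in terms of $\mathbb E_{P'}q$. Fix the internal randomness. Halt the procedure at the first partial transcript that is more than twice as likely under $P$ as under $P'$, and let $E_0$ be the event that this happens. The halted procedure makes at most $2\mathbb E_{P'}q$ reads in expectation under $P$.

Since $P'(E_0)\le P(E_0)-P'(E_0)$, two applications of (15) to the halted procedure give
$$P'(E)-P(E)\le P'(E_0)+P'(E\setminus E_0)-P(E\setminus E_0)\le(4a/K)\,\mathbb E_{P'}q .$$
The complement of $E$ gives the opposite sign. Averaging over the internal randomness proves (13).

**v. Conclusion.** The root has $K=k_0^m\ge2$ children, with coefficient $a=4^{2D-1}K/N_{\rm lf}$. Under $P_j$, cell $j$ is the only winning first cell. Suppose that the controller makes at most $\mathsf N$ queries before choosing $u(0)$. By part iii and (14),
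$$\frac34\le\frac1K\sum_{j=1}^KP_j[u(0)\in\text{cell }j]\le\frac1K+\frac aK\,2^{(m+r)D}\,\mathsf N .$$
Therefore $\mathsf N\ge N_{\rm lf}\,4^{-2D}2^{-(m+r)D}$. Since $D=O(\lambda)$, inequality (12) completes the proof. ∎

## 5 Conclusion

For Lipschitz finite-horizon problems that are incrementally stabilizable uniformly in the disturbance, we have determined the leading exponent of the worst-case query complexity of nearly optimal constrained control. Up to lower-order factors and a polynomial in the horizon, a failure probability $\delta$ multiplies the nominal complexity by $\min\{1/\delta,e^{r\Lambda}\}$. Nominal, stochastic and robust predictive control thus lie on a single complexity curve. Infinite horizons and the corresponding sharp bound on running time remain open.

## References

Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

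Chow, C.-S. and Tsitsiklis, J.N. (1989). The complexity of dynamic programming. *Journal of Complexity*, 5.

Giles, M.B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56.

Kearns, M., Mansour, Y., and Ng, A.Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

Köhler, J., Soloperto, R., Müller, M.A., and Allgöwer, F. (2019). A computationally efficient robust model predictive control framework for uncertain nonlinear systems. arXiv:1910.12081.

Köhler, J. and Zeilinger, M.N. (2024). Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise. arXiv:2407.13257.

Le Corronc, E., Girard, A., and Goessler, G. (2013). Mode sequences as symbolic states in abstractions of incrementally stable switched systems. *IEEE Conference on Decision and Control*.

Mesbah, A. (2016). Stochastic model predictive control: An overview and perspectives for future research. *IEEE Control Systems Magazine*, 36(6).

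Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees and the complexity of evaluating game trees. *IEEE Symposium on Foundations of Computer Science*.

Santha, M. (1995). On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 6.

Schlüter, H. and Allgöwer, F. (2019). A constraint-tightening approach to nonlinear stochastic model predictive control for systems under general disturbances. arXiv preprint.

Şen, B., Hu, Y., and Kuhn, D. (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

Shin, S., Na, S., and Anitescu, M. (2022). Near-optimal performance of stochastic model predictive control. arXiv:2210.08599.

Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *International Conference on Machine Learning*.

Wang, K. and Gros, S. (2021). Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints. arXiv:2110.04570.

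Zamani, M., Abate, A., and Girard, A. (2015). Symbolic models for stochastic switched systems: A discretization and a discretization-free approach. *Automatica*, 55.
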